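# Universal Function Approximation on Graphs with a Linear-Time Encoder and Single-Exponential Class-Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Brüel-Gabrielsson obtained universal function approximators on graphs from *iso-injective* encodings. These never confuse non-isomorphic graphs, but they may give many codes to one isomorphism class. On a graph with $n$ vertices and $m$ edges his algorithm takes $O(mn)$ steps, and the number of codes per class can be factorial. We give a deterministic encoder that runs in optimal time $O(n+m)$ and gives every class at most $2^{O(n)}$ codes. The bound falls to $2^{o(n)}$ when few vertices have a near-twin. The main tool is a vertex ordering found by repeatedly halving the number of edges, in such a way that all arbitrary choices together carry only $O(n)$ bits. A single gated recurrent unit then encodes graphs of every size exactly, and a two-neuron readout approximates any bounded function uniformly on all finite graphs.

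## 1 Introduction

A molecule or a network reaches a learning algorithm with its vertices numbered, although the quantity to be learned does not depend on the numbering. Message-passing networks ignore the numbering but cannot separate all non-isomorphic graphs [24]. Canonical forms separate all of them, but are not known to be computable in polynomial time [4].

Brüel-Gabrielsson [7] proposed a middle course, in which a code must determine the isomorphism class while a class may have several codes. The number of codes is the *class-redundancy*. His Node Parsing Algorithm (NPA) produces such codes for a graph and for $n+m$ of its subgraphs in $O(mn)$ steps. His main results, the NPA Existence and Universal Approximation Theorems, say that suitable update functions exist, and that neural networks (NNs) realize them exactly on bounded graphs and approximately on unbounded graphs. He leaves open the reduction of the class-redundancy and the accumulation of approximation error.

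Linear time alone is easy, since the edge list is itself a code, with class-redundancy up to $n!$. The difficulty is to discard most of the numbering within that time.

We make two contributions. (i) We compute in linear time a vertex ordering with class-redundancy $2^{O(n)}$ on every graph (Theorem 1). The bound improves with a parameter $\delta\ge1$ that measures how far most vertices are from having a twin. (ii) We deduce a universal approximation theorem with an exact linear-time encoder (Theorem 2). Proofs are in the Appendices.

| | NPA [7] | This paper |
|---|---|---|
| Encoding time | $O(mn)$ | $O(n+m)$ |
| Class-redundancy | $O(m!\,2^m)$, and at least $(n-2)!$ on wheels | $2^{O(n\log^3(2\delta)/\delta)}\le 2^{O(n)}$ |
| Unbounded graphs | each update approximated | updates exact, uniform error at most $\epsilon$ |

## 2 Theory

This section (i) fixes definitions, (ii) relates class-redundancy to the size of a readout on bounded graphs, (iii) gives a readout for unbounded graphs, (iv) reviews earlier work, and (v) outlines the algorithm.

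### 2.1 Preliminaries

**Definition 1.** A *graph* $G$ is an undirected multigraph on $V=\{1,\dots,n\}$ with $m$ edges, possibly including loops, and labels $l:V\to\mathbb N_+$. Isomorphisms preserve edges and labels, and $[G]$ is the isomorphism class of $G$. For $u\ne v$ let $w(u,v)$ be the number of edges joining $u$ and $v$, and put $w(v,v)=0$.

**Definition 2** ([7]). A function $c$ on graphs is *iso-injective* if $c(G)=c(H)$ implies $G\simeq H$. Its *class-redundancy* at $[G]$ is $|\{c(H):H\simeq G\}|$.

For an algorithm we count the outputs over all numberings, all orders of the edge list, and all ways of resolving arbitrary choices.

**Definition 3.** A vertex $z\notin\{u,v\}$ *distinguishes* $u$ and $v$ if $w(u,z)\neq w(v,z)$. A vertex $u$ is *$t$-ambiguous* if some $v\ne u$ with the same label is distinguished from $u$ by fewer than $t$ vertices. Let $\delta(G)$ be the largest $t\in\{1,\dots,n\}$ such that at most $n/t$ vertices are $t$-ambiguous.

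The value $t=1$ always qualifies. A simple graph of minimum degree $k$ in which any two vertices have at most $k/2$ common neighbors has $\delta\geq k-2$.

Logarithms are to base 2. Time bounds refer to a RAM with words of $O(\log(n+m))$ bits and assume that a label fits in a word. No other statement needs this assumption.

### 2.2 Bounded Graphs

**Lemma 1.** *Let $c$ be a real-valued iso-injective function and $\mathcal F$ a finite set of classes whose class-redundancies sum to $k$. Every $f:\mathcal F\to\mathbb R$ satisfies $f([G])=\varphi(c(G))$ for a ReLU network $\varphi$ with one hidden layer of at most $k$ units.*

### 2.3 Unbounded Graphs

Bounded codes have accumulation points, which restrict what a continuous readout can do [7]. Integer codes avoid this. The next lemma uses the known device of storing a table in one parameter of a periodic function [21, 25].

**Lemma 2.** *Let $c$ be iso-injective with values in $\mathbb N_+$. For every bounded real function $f$ on the set of all classes and every $\epsilon>0$, there are real $A,\theta,\lambda$ such that*
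$$\big|f([G])-A\sin\big(\theta e^{\lambda c(G)}\big)\big|\le\epsilon\quad\text{for all graphs }G.$$

**Remark 1.** For a fixed encoder, no such statement holds for feed-forward readouts with ReLU and sigmoid units. There are countably many architectures, each of finite VC dimension [16]. Assign to them disjoint finite sets of classes, each with a $\pm1$ pattern whose signs that architecture cannot produce. A function extending all these patterns is at distance at least 1 from every such readout.

### 2.4 Learning and Graph Isomorphism Problems

Sets of admissible orderings appear in graph learning as relational pooling [17], frames [22], and set-valued canonicalizations [15]. NPA restricts its orderings by sorting edges according to degrees and labels. This can leave factorially many codes.

**Lemma 3.** *With update functions satisfying the requirements of [7], and with any of its four edge-sorting rules, NPA has class-redundancy at least $(n-2)!$ on the uniformly labeled wheel with $n\ge5$ vertices.*

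Class-redundancy 1 is attainable in quasipolynomial time [4], and recent preprints improve the quasipolynomial bound for isomorphism testing [12, 27]. Linear-time canonical forms are known for special inputs, such as trees [1] and almost all graphs [5].

The closest earlier work is that of Goldberg [11] and Corneil and Goldberg [9], who test isomorphism and compute canonical numberings in time $2^{O(n)}$ by combinatorial search. A single-exponential search space is therefore not new. What we add is such a space whose members can be produced in linear time. We know of no earlier result of this kind for general graphs.

If *every* pair is distinguished by at least $t$ vertices, Babai's distinguishing sets [3] give $2^{O(n\log^2 n/t)}$ candidate orderings. For large $t$ this exponent is smaller than ours by a logarithmic factor, but it is $o(n)$ only when $t\gg\log^2n$. Ours is $o(n)$ as soon as $\delta\to\infty$.

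### 2.5 Algorithmic Idea

Suppose the graph has at most $dn$ edges. We choose $O(n\log d/d)$ *pivots* and partition the vertices by their adjacency to the pivots, so that the blocks of the adjacency matrix are nearly constant. We record the prevailing value of each block and keep only the exceptions. At most $dn/2$ edges remain, and we repeat. The running times form a geometric series.

Naming the parts requires an order on the pivots, and an arbitrary order would cost about $\log n$ bits per pivot. We reduce this to $O(\log d)$ bits. Vertices of high degree go into a forest whose siblings stay unordered. Each remaining component is cut into small clusters, which are ordered by a traversal. A round then makes $O(n\log^2d/d)$ bits of choices, and these sum to $O(n)$ over the powers of two $d$. Everything recorded forms one rooted tree, which is sorted canonically at the end.

The ingredients are classical. Pivots adapt Zemlyachenko's valence reduction [26] and are implemented by partition refinement [20]. Complementing blocks is standard in the study of color refinement [14]. Clusters come from ball growing [2], and storing edges by the depth of an ancestor is used in isomorphism testing by tree-depth [6]. Our contribution is their combination into a halving scheme and the count of its choices.

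## 3 Method

We (i) describe the ordering algorithm and state the main theorem, (ii) give the guarantees of its steps, (iii) draw corollaries, (iv) construct the neural encoder, and (v) describe a simpler baseline.

### 3.1 The Algorithm

The algorithm maintains a set $U$ of *active* vertices and a symmetric function $F:U\times U\to\mathbb N_0$ with zero diagonal. Pairs with nonzero value are the *edges* of $F$, and degrees count neighbors. We write $\oplus$ for bitwise exclusive or.

It also grows a rooted tree $T$, whose nodes are the inactive vertices and some auxiliary nodes. Each active vertex has a *host*, which is an auxiliary node, and an integer *color*. A *cell* is a maximal set of active vertices with the same host and color. Every edge of $F$ will join vertices with the same host.

Each node carries a *record*, which includes its type: root, other auxiliary node, or vertex. The record of a vertex $v$ also holds its label, its number of loops, and entries $a_y(v)$ for some nodes $y$ that will be its ancestors. An entry is stored as the pair $(\operatorname{depth}(y),a_y(v))$, and entries are sorted by depth. Missing entries count as $0$.

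**Algorithm 1 (Halving Order).**

Set $U=V$ and $F=w$. Let $T$ consist of a root that hosts every vertex, and color each vertex by its label. Let $d_0\ge2$ be the least power of two such that $F$ has at most $d_0n$ edges. For $d=d_0,d_0/2,\dots,2$, perform the following round.

1. **Scale.** Let $N$ be the number of vertices in cells of size at least 2, or $N=1$ if there are none. Put $p=\lceil dn/N\rceil$, and let $X$ be the set of vertices of degree greater than $p^2$. Below, $Q$ ranges over the connected components of $F-X$, and $X_Q$ is the set of neighbors of $Q$ in $X$.

2. **Cluster.** Partition each $Q$ into a numbered sequence of clusters (Lemma 4).

3. **Eliminate.** Build a rooted forest on $X$ (Lemma 5) and attach each of its roots to its host. For each $Q$, create an auxiliary node $\langle Q\rangle$. Its parent is the deepest member of $X_Q$, or the host of $Q$ if $X_Q=\emptyset$. It becomes the new host of the vertices of $Q$. For each edge $xv$ with $x\in X$, where $v\notin X$ or $v$ lies below $x$, set $a_x(v)=F(x,v)$. Delete $X$ from $U$ and $F$.

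4. **Split.** The *signature* of $v\in Q$ starts as its color, the entries it received in Step 3, and its cluster number. Partition each $Q$ into *parts* by signature. For the current partition define
$$\mu(x)=\sum_{\text{parts }D}\mu_D(x),\qquad \mu_D(x)=|D|-\max_a|\{y\in D:F(x,y)=a\}|.$$
Scan each $Q$ once, cluster by cluster, in any order within a cluster. If the scanned vertex $x$ has $\mu(x)>d/4$, it becomes the next *pivot* of $Q$, say the $j$-th. In that case append $(j,F(x,y))$ to the signature of each neighbor $y$ and split the parts accordingly. After the scan, recolor each $v\in Q$ by the lexicographic rank of its signature among the distinct signatures in $Q$. Store this color as $a_{\langle Q\rangle}(v)$.

5. **Flip.** For parts $C,D$ of $Q$ with colors $i,j$, possibly equal, let $\tau_Q(i,j)$ be the most frequent value of $F$ on $C\times D$, taking the least in case of a tie. Store the sorted list of triples $(i,j,\tau_Q(i,j))$ with $\tau_Q(i,j)\ne0$ in the record of $\langle Q\rangle$. For each pair of distinct vertices $u,v\in Q$, with colors $i,j$, replace $F(u,v)$ by $F(u,v)\oplus\tau_Q(i,j)$.

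After the last round, attach each active vertex to its host as a leaf. Order the children of every node canonically according to the records in their subtrees (Appendix B.3). Renumber the vertices of $G$ in preorder and output the resulting graph $\operatorname{Ord}(G)$.

**Theorem 1 (Linear-Time Ordering Theorem).** *Algorithm 1 computes a graph $\operatorname{Ord}(G)\simeq G$ in deterministic time $O(n+m)$. For an absolute constant $C_0$, its class-redundancy at $[G]$ is at most*
$$R(G):=2^{\,C_0\,n\log^3(2\delta)/\delta},\qquad\delta=\delta(G).$$
*In particular it is $2^{O(n)}$ on all graphs, and $2^{o(n)}$ whenever $\delta\to\infty$.*

### 3.2 Existence of Required Subroutines

Lemmas 4–7 concern one round that starts with at most $dn$ edges. Since $N\le n$, we have $p\ge d\geq2$ and
$$|X|\le 2dn/p^2\le 2n/p.$$
A *mark* is a value in $\{0,\dots,p^8\}$ placed on a vertex or on an edge of $F$. Marks are used only in the analysis, to describe choices when the state at the start of the round is known. A step is *fast* if it takes time $O(dn)$ apart from $O(1)$ lexicographic sorts of integer sequences of total length $O(dn)$.

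**Lemma 4.** *Step 2 has a fast implementation in which every cluster has at most $p^6$ vertices. The numbered clusters are determined by at most $n/p$ marks.*

A *link* is either one of the sets $X_Q$ or the pair of endpoints of an edge inside $X$.

**Lemma 5.** *There is a fast construction of a rooted forest on $X$ such that each tree lies in one component of $F$ and each nonempty link lies on one root-to-leaf path. Given the clusters, the forest is determined by at most $4n/p$ marks.*

**Lemma 6.** *Step 4 is fast and ends with $\mu(x)\le\lfloor d/4\rfloor$ for every active $x$. Given the outcome of Steps 2 and 3, its outcome is determined by at most $48n\log p/p$ marks.*

**Lemma 7.** *Step 5 is fast and leaves at most $2n\lfloor d/4\rfloor$ edges.*

By induction, every round starts with at most $dn$ edges, and the round $d=2$ leaves none. Two more lemmas concern the whole run.

**Lemma 8.** *For distinct vertices $u,v$, the final tree satisfies*
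$$w(u,v)=a_u(v)\oplus a_v(u)\oplus\bigoplus_{\langle Q\rangle\text{ above both }u\text{ and }v}\tau_Q\big(a_{\langle Q\rangle}(u),a_{\langle Q\rangle}(v)\big).$$

**Lemma 9.** *In every round, $p\ge\max\{d,\delta(G)/9\}$.*

### 3.3 Corollaries

**Corollary 1.** *Every deterministic function of $\operatorname{Ord}(G)$ has class-redundancy at most $R(G)$. This includes NPA itself, run on $\operatorname{Ord}(G)$ with ties broken by vertex numbers.*

**Corollary 2.** *Let $\mathcal F_n$ be finite sets of classes with at most $n$ vertices and $\log|\mathcal F_n|=\omega(n)$. After linear-time encoding, every real function on $\mathcal F_n$ is represented exactly by a ReLU readout with $|\mathcal F_n|^{1+o(1)}$ parameters. Any model that represents all these functions and is locally Lipschitz in its parameters needs at least $|\mathcal F_n|$ parameters.*

### 3.4 Use of Neural Networks

NPA rewrites the states of a whole component after each edge, which causes its $O(mn)$ cost. We let each component grow from one vertex and write each state once.

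Let $\gamma$ be the prefix-free gamma code for positive integers [10]. For a binary word $z$ with numerical value $\operatorname{val}(z)$, put
$$r(c,z)=2^{|z|}c+\operatorname{val}(z).$$
This appends $z$ to the binary expansion of $c$. It is computed exactly by one linear recurrent unit with multiplicative gate $2^{|z|}$ and input $\operatorname{val}(z)$.

**Algorithm 2 (Linear Node Parsing).**

1. Replace $G$ by $\operatorname{Ord}(G)$. Give each vertex the code $c(\{v\})=r(1,\gamma(l(v)))$.
2. Search each component breadth-first from its least vertex, scanning neighbors in increasing order. Let $h(v)\geq1$ be the position of $v$ in this search.
3. In each component, write the edges as $uv$ with $h(u)\le h(v)$ and sort them by $(h(v),h(u))$. Starting from the first vertex, add them one at a time to a connected subgraph $S$, setting
$$c(S+uv)=r\big(c(S),\ \gamma(h(u))\,\gamma(h(v))\,\gamma(l(v))\big).$$
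4. Output the multiset $W(G)$ of these $n+m$ codes. Also output the integer $\operatorname{enc}(G)$ obtained from $1$ by appending, with $r$, the words $\gamma(n),\gamma(l(1)),\dots,\gamma(l(n))$ and then $\gamma(u)\gamma(v)$ for all edges $uv$, $u\le v$, in lexicographic order.

**Theorem 2 (Universal Approximation Theorem).** *Algorithm 2 runs in time $O(n+m)$ and has the following properties.*

1. *The function $\operatorname{enc}$ is iso-injective on all finite graphs. Two subgraphs with equal codes, from any two runs, are isomorphic.*
2. *The whole output has class-redundancy at most $R(G)$.*
3. *Every real function on a finite set $\mathcal F$ of classes equals $\varphi\circ\operatorname{enc}$ for a ReLU network $\varphi$ with at most $\sum_{[G]\in\mathcal F}R(G)$ hidden units.*
4. *Every bounded real function on all classes is a uniform limit of functions $A\sin(\theta e^{\lambda\operatorname{enc}(G)})$.*

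The time bound covers the encoder and not the readout.

### 3.5 A Baseline

We have not optimized $C_0$. For very sparse graphs, one step of the algorithm already gives an explicit bound.

**Lemma 10.** *Replace all rounds of Algorithm 1 by a single execution of Step 3 with $X=V$. The resulting algorithm runs in time $O(n+m)$ and has class-redundancy at most $(1+2m/n)^n$.*

## 4 Discussion

All but $O(n)$ of the roughly $n\log n$ bits in a vertex numbering can be removed in the time needed to read the graph. The running time is optimal, but we do not prove that the exponential bound is optimal for linear time. Exponential lower bounds are known for individualization-refinement [19], but they do not cover arbitrary encoders. By Theorem 1, the remaining difficulty lies in graphs with bounded $\delta$, such as the bounded-degree graphs of Cai, Fürer and Immerman [8].

Like the sorting rules of NPA, our ordering is fixed rather than learned. Part 4 of Theorem 2 uses unbounded precision and concerns expressivity only. Approximation by message-passing networks with random features is studied in [13, 18]. We report no experiments.

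# Appendices

## A Theory

**Proof of Lemma 1.** Each of the $k$ codes determines its class, and hence one value of $f$. The piecewise linear interpolant of $k$ points on the line is a constant plus a linear combination of at most $k$ ReLU units. ∎

**Proof of Lemma 2.** Put $A=1+\sup|f|$, $\eta=\epsilon/A$ and $b=e^\lambda=1+2\pi/\eta$. Let $\alpha_k=\arcsin(f([G])/A)$ if $k$ is a code of some $G$, and $\alpha_k=0$ otherwise. This is well defined by iso-injectivity.

We choose integers $j_k$ so that the intervals
$$I_k=b^{-k}\,[\alpha_k+2\pi j_k,\ \alpha_k+2\pi j_k+\eta]$$
are nested. Start with $j_1=0$. The interval $b^{k+1}I_k$ has length $2\pi+\eta$, so a suitable $j_{k+1}$ exists. For $\theta\in\bigcap_kI_k$ we have $|\sin(\theta b^k)-\sin\alpha_k|\le\eta$ for all $k$. ∎

**Proof of Lemma 3.** When NPA adds an edge $uv$ inside a processed connected subgraph $S$, the new code is an injective function of $c(S)$ and the unordered pair of states of $u$ and $v$. The states within $S$ are pairwise distinct.

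All four sorting rules allow the rim edges to come first, followed by the $n-1$ spokes in any order. Fix the run through the first spoke, after which $S$ is connected and spanning. Two orders of the other $n-2$ spokes give different codes at the first step where they differ. By injectivity, the codes differ at every later step. ∎

## B Method

### B.1 Existence of Required Subroutines

**Proof of Lemma 4.** If $|Q|<p$, make $Q$ one cluster. Otherwise start with all vertices of $Q$ unassigned.

To *grow* from an unassigned vertex $v$, run breadth-first search from $v$ among the unassigned vertices, one complete layer at a time. Stop once at least $p$ vertices have been reached or no further vertex is reachable. The reached vertices become assigned. They form a *ball* with *center* $v$ if there are at least $p$ of them, and a *scrap* otherwise. A scrap has no unassigned neighbor.

Grow from any vertex of $Q$, which gives a ball. Then process the balls in order of creation. To process $B$, grow from unassigned neighbors of $B$ until none remain. The cluster of $B$ consists of $B$ and the scraps created while it is processed. Number the clusters in the order of their balls.

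At the end, no ball or scrap has an unassigned neighbor, so the clusters cover the connected set $Q$. Each adjacency list is scanned $O(1)$ times.

A ball has at most $p-1$ vertices before its last layer, so its size is at most $(p-1)(1+p^2)\le p^3$. It therefore has at most $p^5$ neighbors, and its cluster has at most $p^3+p^5(p-1)\le p^6$ vertices.

Mark the first center of each $Q$ by $0$. Mark the center of the $j$-th ball created while processing a given ball by $j\le p^5$. Balls are disjoint, so there are at most $n/p$ marks. Three observations show that the marks determine the clusters.

- A search never touches an earlier scrap. Hence a ball is determined by its center and the earlier balls.
- The centers created while processing $B$ are exactly the marked neighbors of $B$ outside the balls that existed when this processing began. Indeed, such a neighbor is a center, so it lies in no scrap and was then unassigned. It is assigned before the processing of $B$ ends, and a center is assigned only when its own ball is grown. The marks give the order of these centers.
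- The scraps are the components of $Q$ minus all balls. Each belongs to the cluster of the earliest ball adjacent to it, because a processed ball has no unassigned neighbor.

The first two observations determine the sequence of balls by induction, and the third determines the clusters. ∎

**Proof of Lemma 5.** For $y\in X_Q$, call the lowest-numbered cluster of $Q$ adjacent to $y$ its *first cluster* in $Q$. List $X_Q$ in order of first clusters, breaking ties arbitrarily. Links arising from different components or edges are treated as different links.

We use a variant of depth-first search [23]. Initially all links are unopened and all vertices of $X$ are unvisited. Repeat the following until all of $X$ has been visited and the stack is empty.

- If the stack is empty, push an unvisited vertex as a new root.
- If the top vertex $x$ belongs to an unopened link, then $x$ *opens* one such link. All its unvisited members are pushed in list order, each becoming the child of the vertex just beneath it on the stack.
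- Otherwise pop $x$.

The links have total size $O(dn)$ and each is opened at most once, so this is fast. A parent and its child share a link, so each tree lies in one component of $F$.

The stack is always a path from a root. A vertex is popped only after all its links have been opened. Hence, just after a link is opened, all its members are on the stack, and so they lie on one root-to-leaf path.

It remains to describe the parents by marks. If a vertex is pushed through an edge inside $X$, mark that edge by one bit that says which end is the parent. If $x$ opens $X_Q$ and at least one vertex is pushed, mark one edge from $x$ to $Q$ by $0$. For each vertex $y$ pushed at this opening, mark one edge from $y$ to its first cluster. The value is the position of $y$ among the vertices pushed at this opening that have the same first cluster. It lies between $1$ and $p^6\cdot p^2=p^8$.

For every $Q$, these marks identify the opener and the ordered chain pushed below it. Thus they determine the forest. There are at most $2|X|\le4n/p$ of them. ∎

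Lemma 5 makes Step 3 well defined. The remaining work in Steps 1 and 3 consists of scans and sorts, so both are fast.

**Proof of Lemma 6.** Refining the partition never increases $\mu(x)$, because the largest frequency of a value in a part is at most the sum of the largest frequencies in its subparts. A pivot $x$ has $\mu(x)=0$ after its split. Any other vertex has $\mu(x)\le d/4$ when scanned. Since $\mu$ is an integer, the first bound follows.

Sort the adjacency lists by the value of $F$. Only parts containing a neighbor of $x$ contribute to $\mu(x)$. With counters on these parts, one pass through the list of $x$ finds the largest frequency of a nonzero value in each. The frequency of $0$ follows from the size of the part. Splitting moves only neighbors of $x$. Thus $x$ is handled in time $O(1+\deg x)$. The signatures have total length $O(dn)$, so the step is fast.

Now count the pivots. When a pivot $x$ splits the parts, select one largest piece of each part. Exactly $\mu(x)>d/4$ vertices lie outside the selected pieces, and each of them is now in a part of at most half its previous size.

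The initial parts refine both the old cells and the clusters. So at most $N$ vertices start in parts of size greater than 1, and each has its part halved at most $6\log p$ times. Since $p\le2dn/N$, the number of pivots is at most
$$\frac{6N\log p}{d/4}\le\frac{48\,n\log p}{p}.$$
Mark each pivot by its position among the pivots of its cluster, which is at most $p^6$. This determines the ordered list of pivots of every $Q$, and hence all signatures and colors. ∎

**Proof of Lemma 7.** If a random variable $Z$ takes its most likely value with probability $1-\beta$, and $Z'$ is an independent copy, then
$$\beta\le\Pr[Z\ne Z']\le2\beta.$$
Fix parts $C,D$ of $Q$. Let $e_{CD}$ be the number of pairs in $C\times D$ on which $F$ differs from its most frequent value there. Take $x,x'\in C$ and $y,y'\in D$ independently and uniformly. Then
$$
\begin{aligned}
\frac{e_{CD}}{|C||D|}&\le\Pr[F(x,y)\ne F(x',y')]\\
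&\le\Pr[F(x,y)\ne F(x,y')]+\Pr[F(x,y')\ne F(x',y')]\\
&\le\frac{2}{|C||D|}\Big(\sum_{u\in C}\mu_D(u)+\sum_{v\in D}\mu_C(v)\Big).
\end{aligned}
$$
The last step conditions on $x$ in the first term and on $y'$ in the second. Summing over all $Q$ and all ordered pairs of their parts gives
$$\sum e_{CD}\le4\sum_u\mu(u)\le4n\lfloor d/4\rfloor.$$
Every edge of the new $F$ is counted twice on the left, which proves the bound.

Sorting the edges by component, endpoint colors and value gives the frequencies in every block that contains an edge. All other blocks have $\tau_Q=0$. A block with $\tau_Q=0$ is unchanged. In a block with $\tau_Q\ne0$, at least half the entries are nonzero, so all such blocks can be enumerated in time $O(dn)$. ∎

### B.2 The Whole Run

**Proof of Lemma 8.** In each round, an active vertex is either placed below its host or given a new host below the old one. In both cases only members of $X$ lie in between. Hence the vertices below $\langle Q\rangle$ in the final tree are exactly those of $Q$.

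Initially $F(u,v)=w(u,v)$. While both vertices are active, this value changes only in Step 5, by the term $\tau_Q(a_{\langle Q\rangle}(u),a_{\langle Q\rangle}(v))$ for each $Q$ containing both.

Suppose one of them enters $X$, and consider the first round in which this happens. If $F(u,v)\ne0$ at that time, Lemma 5 ensures that Step 3 stores it in exactly one of $a_u(v)$ and $a_v(u)$. Otherwise both are $0$. If neither vertex ever enters $X$, both entries are $0$, and so is the final value of $F(u,v)$. ∎

**Proof of Lemma 9.** We already know that $p\ge d$. We claim that at the start of each round, any two vertices $u,v$ in one cell have the same label and satisfy, for all $z\notin\{u,v\}$,
$$w(u,z)\oplus w(v,z)=\begin{cases}F(u,z)\oplus F(v,z)&\text{if }z\in U,\\0&\text{otherwise.}\end{cases}$$
This holds initially. If $u,v$ share a cell after a round, they shared one before it. They received the same entries in Step 3. Members of $X_Q$ have distinct depths, so $F(u,z)=F(v,z)$ held for every $z\in X$. For $z$ that remains active, Step 5 changes $F(u,z)$ and $F(v,z)$ by the same term. This proves the claim.

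Consequently $u$ and $v$ are distinguished in $G$ by at most $\deg_Fu+\deg_Fv$ vertices. Call an active vertex *heavy* if its degree is at least $\delta/2$. There are at most $4dn/\delta$ heavy vertices.

Suppose a cell of size at least 2 contains a vertex that is neither heavy nor $\delta$-ambiguous. Then all other vertices of that cell are heavy. So such vertices are no more numerous than the heavy ones, and
$$N\le\frac n\delta+\frac{8dn}\delta\le\frac{9dn}\delta.$$
This also covers the convention $N=1$, since $\delta\le n$. Hence $p\ge dn/N\ge\delta/9$. ∎

### B.3 Proof of Theorem 1

*Running time.* Exclusive or does not increase bit length, so all integers used are polynomial in $n+m$. Sequences of total length $\ell$ over an alphabet of size $\sigma$ can be sorted lexicographically in time $O(\ell+\sigma)$ [1]. Writing each integer with $O(1)$ digits in a base of order $\sqrt{n+m}$, a fast step takes time $O(dn+\sqrt{n+m})$.

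Since $d_0n\le2(n+m)$, the $\log d_0$ rounds take total time $O(n+m)$. In particular, $T$ and its records have total size $O(n+m)$.

We order $T$ by the tree isomorphism algorithm of [1]. One sort replaces every record by its rank among the distinct records at the same depth. Then, from the deepest level upward, form for each node the sequence consisting of its record rank and the sorted ranks of its children. The rank of the node is the rank of this sequence among the distinct sequences of its level. Each level takes time linear in its own size and that of the next level.

Siblings have equal rank exactly when their subtrees, with records, are isomorphic. Sorting children by rank therefore turns isomorphic trees into isomorphic ordered trees. The total time is $O(n+m)$.

*Reduction to counting trees.* Labels and loops are stored in the records. By Lemma 8, the ordered tree determines all other edges of the renumbered graph. So $\operatorname{Ord}(G)$ depends only on the isomorphism type of $T$ with its records.

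A run on $H\simeq G$, transported along an isomorphism, is a run on $G$ with possibly different arbitrary choices. It therefore suffices to fix $G$ and count the final trees over all choices. For this count, identify each auxiliary node $\langle Q\rangle$ with its round and its vertex set.

*One round.* Fix the state at the start of a round. It determines $p$, $X$ and the components $Q$. By Lemmas 4–6, the state at the end of the round is determined by three markings, each with at most $k=48n\log p/p$ marks.

There are $M\le n+dn\le2pn$ vertices and edges, and a mark has at most $p^9$ possible values. So the number of possibilities for one marking is at most
$$\sum_{j\le k}\binom Mj p^{9j}\le p^{11k}\sum_{j=0}^M\binom Mjp^{-2j}\le p^{11k}e^{2n/p}.$$
Thus the round has $2^{O(n\,g(p))}$ possible outcomes, where $g(x)=(\log x)^2/x$.

*All rounds.* Put $q=\max\{2,\delta/9\}$. Whenever $p\ge x\ge2$ we have $g(p)\le3g(x)$. By Lemma 9, round $d$ therefore has $2^{O(n\,g(\max\{d,q\}))}$ outcomes, whatever happened earlier. Finally,
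$$\sum_{d=2,4,8,\dots}g(\max\{d,q\})\le g(q)\log q+\sum_{j\ge0}\frac{(\log q+j+1)^2}{2^jq}=O\Big(\frac{\log^3q}{q}\Big).$$
Since $\delta/9\le q\le2\delta$, multiplying the bounds for the rounds gives $2^{O(n\log^3(2\delta)/\delta)}$. ∎

### B.4 Neural Networks, Corollaries, and the Baseline

**Proof of Theorem 2.** In a breadth-first order, every vertex but the first has an earlier neighbor. So the subgraphs in Step 3 of Algorithm 2 are connected.

Since $\gamma$ is prefix-free, the binary expansion of $c(S)$ lists the label of the first vertex and then every edge of $S$ with the label of its later endpoint. It therefore determines $S$ up to isomorphism. Likewise $\operatorname{enc}(G)$ determines $\operatorname{Ord}(G)$. This proves part 1.

The output is a function of $\operatorname{Ord}(G)$, so part 2 follows from Theorem 1. Parts 3 and 4 follow from Lemmas 1 and 2.

The searches and sorts take linear time, and each application of $r$ appends $O(1)$ machine words. The codes produced in Step 3 for one component are prefixes of a single string, so each is stored as a pointer and a length. The total time is $O(n+m)$. ∎

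**Proof of the corollaries.** Corollary 1 is immediate from Theorem 1. In Corollary 2, part 3 of Theorem 2 gives $2^{O(n)}|\mathcal F_n|=|\mathcal F_n|^{1+o(1)}$ parameters. For the lower bound, a locally Lipschitz map from $\mathbb R^P$ to $\mathbb R^{\mathcal F_n}$ has an image of measure zero when $P<|\mathcal F_n|$. ∎

**Proof of Lemma 10.** With $X=V$, all links are edges, so the construction of Lemma 5 is ordinary depth-first search and takes linear time. Every non-loop edge is stored in an entry. As in Appendix B.3, the output depends only on the tree, which here is determined by the parent of each vertex. That parent is a neighbor or the root of $T$. Hence the number of outputs is at most
$$\prod_v(1+\deg v)\le(1+2m/n)^n,$$
by the inequality of arithmetic and geometric means. ∎
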